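# The Entropy Cost of Escaping Homological Barriers to Learning First-Order Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleymani, Farina, Jaillet and Piliouras proved that if the set of first-order Nash equilibria (FONE) has cohomology in positive degree, then no continuous rule can fix it pointwise and attract uniformly to it. We ask what remains of this barrier when play may move along the equilibrium set. We consider deterministic, time-invariant, memoryless rules whose global attractor is exactly the FONE set. For a quadratic game on a box, such a rule exists if and only if that set is connected. What survives of the barrier is a lower bound on chaos. We give a quadratic zero-sum game in which every continuous rule of this kind has topological entropy at least $\log 2$, and an explicit rule attains this value. More generally, we characterize by top-degree cohomology the quadratic games on boxes that force positive entropy, both for continuous and for $C^1$ rules. Entropy $\log 2$ suffices whenever a rule exists. For rules with a bounded Lipschitz constant, the lower bound extends, with arbitrarily small loss, to sufficiently accurate approximate equilibria in an open set of games.

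## 1 Introduction

In non-concave games, first-order Nash equilibria are the usual target of learning. The strongest guarantee one could ask for is that the long-run states of the dynamics are exactly these equilibria. Soleymani et al. [1] showed that this fails in quadratic zero-sum games, under two hypotheses: the rule attracts all initial conditions uniformly, and it leaves each equilibrium where it is. They list rules that move along the FONE set as a case their theorem does not cover [1, Table 1 and Remark 4.7].

We settle this case for time-invariant, memoryless rules in discrete time. The second hypothesis cannot be deleted, because a circle of equilibria can be a global attractor. However, some iterate of the rule must then map the circle onto itself null-homotopically. Such a map folds the circle, and repeated folding produces chaos. So in some games stable learning of the full FONE set is possible, but only through chaotic motion among the equilibria.

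The paper makes three contributions.

- We determine which compact polyhedra can be the global attractor of a zero-entropy rule. For $C^1$ rules, a connected polyhedron of positive dimension fails exactly when each top-dimensional simplex carries a nonzero cohomology class. For continuous rules, it fails exactly when it is a bridgeless graph. Every connected polyhedron admits a smooth rule of entropy at most $\log 2$.
- We give a quadratic zero-sum game on $[0,1]^5\times[0,1]^3$ in which the least entropy of a continuous stable learning rule is exactly $\log 2$. Products give the same value for $C^1$ rules in every cohomological degree. No such quadratic zero-sum example has a concave player.
- We prove a quantitative version for Lipschitz rules, approximate equilibria and perturbed payoffs.

## 2 Related Work

The closest results are [1] and the impossibility theorem of Milionis et al. [2] for a bimatrix game whose Nash set is a circle. Both assume that equilibria are stationary. The preprint version [3] treats semiflows without that assumption, and its Remark 3 asserts the same conclusion for continuous maps. Section 5.1 shows that this remark needs a further hypothesis, and that entropy below $\log 2$ is a sharp one. Biggar et al. [4] and Wang [5] study the computational cost of convergence to some equilibrium, which does not require the whole equilibrium set to be the attractor.

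Chaos is known to occur for particular rules, such as multiplicative weights [6, 7]. Our bound applies to every rule with the prescribed attractor, including rules designed with full knowledge of the game.

In topological dynamics, Montealegre Macías and Sánchez-Gabites [8] and Averna, Barge and Sánchez-Gabites [9] bound entropy in terms of an attractor's topology. Those bounds use wild features, such as cohomology that is not finitely generated, and [9] shows that this feature does not force entropy for general continuous maps. Our attractors are polyhedra and our maps are noninvertible. The cohomology of discrete-time global attractors is studied by Gobbino [10]. Bounds through the action on homology, such as Manning's [11], give nothing here, since that action is nilpotent in positive degrees.

Our proofs adapt several known ideas. The $C^1$ lower bound extends the preimage argument of Misiurewicz and Przytycki [12] from manifolds to polyhedra. Bobok [13] proved that an interval map with at least two preimages at every point has entropy at least $\log 2$. On the circle, preimage counts alone do not suffice [14], so we combine the cohomological condition with horseshoe arguments in the style of [15, 16]. Our nonsmooth zero-entropy rule is a variant of an example of Shub [17]. Our game computes positive parts with quadratic terms, as in [18], and pushes unwanted profiles toward a base point, as in [19].

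## 3 Local Nash (FONE), Global Attractors and Entropy

Consider a two-player differentiable game $G$ on a box $K$, with both players maximizing. A profile is a *FONE* if each player's payoff derivative in each of its own coordinates obeys the *sign rule*: it is $\le0$ at the lower endpoint, $0$ in the interior, and $\ge0$ at the upper endpoint. For quadratic payoffs, $\operatorname{FONE}(G)$ is a union of polytopes, one for each face of $K$. It is therefore a compact polyhedron.

Fix a step size $\eta>0$. As in [1], the residual $\mathcal R^G(z)$ is the larger of the two players' Euclidean displacements under one projected gradient step, and $\operatorname{AFONE}_\varepsilon(G)=\{\mathcal R^G\le\varepsilon\}$.

From now on $K\subset\mathbb R^N$ may be any compact convex set with nonempty interior. A *rule* is a continuous map $T:K\to K$. It is $C^r$ if it has a $C^r$ extension to a neighborhood of $K$.

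**Definition 3.1.** A rule $T$ *stably learns* a compact set $A\subseteq K$ if

1. $T(A)=A$, and
2. each open set $U\supseteq A$ contains $T^n(K)$ for some $n$.

By compactness, this says that $A$ is the global attractor $\bigcap_nT^n(K)$. The definition in [1] has $T|_A=\mathrm{id}$ in place of condition 1. The weaker condition $T(A)\subseteq A$ would admit constant maps.

A set is *$(n,\delta)$-separated* if the orbits of any two of its points are at least $\delta$ apart at some time in $\{0,\dots,n-1\}$. If $s_n(\delta)$ is the largest size of such a set, the *topological entropy* is
$$h(T)=\lim_{\delta\to0}\limsup_{n\to\infty}\tfrac1n\log s_n(\delta).$$
Positive entropy implies Li–Yorke chaos [20]. We use the following standard facts [15, 21].

- **(E1)** $h(T^k)=k\,h(T)$. Passing to a subsystem, a factor, or a product with an identity map does not increase entropy. An interval map with two monotone pieces has entropy at most $\log2$.
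- **(E2)** Suppose $Y$ is compact, $T(Y)\subseteq Y$, and every recurrent point is fixed or lies in $Y$. Then $h(T)=h(T|_Y)$, read as $0$ if $Y$ is empty. This follows from the variational principle and Poincaré recurrence.

By (E2), a rule has zero entropy if all its trajectories converge, or if it fixes its global attractor pointwise.

## 4 General Entropy Barrier to Learning Dynamics

Let $A$ be a triangulated compact polyhedron of dimension $q$. For an oriented $q$-simplex $\sigma$, let $\sigma^*$ be the cochain equal to $1$ on $\sigma$ and $0$ on the other $q$-simplices. It is a cocycle. For $y\in\operatorname{int}\sigma$, its class is the image of a generator of $H^q(A,A\setminus\{y\};\mathbb Z)$.

**Definition 4.1.** The polyhedron $A$ is *essential* if $q\ge1$ and $[\sigma^*]\ne0$ in $H^q(A;\mathbb Z)$ for every $q$-simplex $\sigma$. Let $\nu(A)$ be the rank of $H^q(A;\mathbb Z)$ plus the number of prime factors, with multiplicity, of the order of its torsion subgroup.

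A connected closed manifold of positive dimension is essential, with $\nu=1$. A connected graph with at least one edge is essential exactly when it has no bridge.

**Theorem 4.2 (Entropy barrier).** *Let $A\subseteq K$ be a connected compact polyhedron of dimension $q\ge1$.*

*(a) Suppose $A$ is essential and $T$ stably learns $A$. If $q=1$ or $T$ is $C^1$, then $h(T)\ge(\log2)/\nu(A)$.*

*(b) Some $C^\infty$ rule stably learns $A$ and has entropy at most $\log 2$.*

*(c) If $A$ is not essential, some $C^\infty$ rule stably learns $A$ and brings every trajectory to a fixed point in finitely many steps.*

*(d) If $q\ge2$, some Lipschitz rule has the two properties in (c), whether or not $A$ is essential.*

| Target ($q\ge1$) | Continuous rules | $C^1$ or $C^\infty$ rules |
|---|---|---|
| Disconnected | no rule | no rule |
| Connected, not essential | $0$ | $0$ |
| Connected, essential, $q=1$ | in $[\frac{\log2}{\nu},\log2]$ | in $[\frac{\log2}{\nu},\log2]$ |
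| Connected, essential, $q\ge2$ | $0$ | in $[\frac{\log2}{\nu},\log2]$ |

*Table 1: The infimum of the entropy over rules that stably learn a polyhedron.*

We prove (a) here. The constructions for (b)–(d) are in Appendix A.1. The first step uses the factorization argument of [1].

**Lemma 4.3.** *If $T$ stably learns a compact polyhedron $A$, then $A$ is connected. If also $q=\dim A\ge1$, then $T^{\nu(A)}|_A$ induces zero on $H^q(A;\mathbb Z)$.*

*Proof.* The set $A$ is a nested intersection of compact connected sets, so it is connected. Choose a neighborhood $U$ with a retraction $r:U\to A$, and $n$ with $T^n(K)\subseteq U$. Then $r\circ T^n$ extends $T^n|_A$ over the contractible set $K$. Hence $(T|_A)^*$ is nilpotent on $H^q(A;\mathbb Z)$. If this group has rank $b$, the $b$-th power of $(T|_A)^*$ maps it into the torsion subgroup. Each further power strictly shrinks the image until it is zero. ∎

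For a graph map $g$, say that $g$ *stretches* an open arc $I$ over an open arc $J$ if $g(I)=J$ and $g$ maps the two endpoints of $I$ onto those of $J$.

**Lemma 4.4 (Folding).** *Let $A$ be a connected bridgeless graph. Let $g:A\to A$ be continuous, onto, and zero on $H^1(A;\mathbb Z)$. Then there is a finite set $V\subset A$ with the following property. Put $E_n=\bigcup_{j=0}^ng^j(V)$, and call the components of $A\setminus E_n$ gaps. Each gap $J$ is an open arc, and $g^n$ stretches $2^n$ pairwise disjoint open arcs over $J$. If $A$ is a circle, one can take $|V|=2$.*

*Proof.* For each edge $e$, let $c_e:A\to\mathbb R/\mathbb Z$ collapse the complement of $\operatorname{int}e$ to $0$ and map $\operatorname{int}e$ homeomorphically onto the rest of the circle. Since $g^*=0$, the surjection $c_e\circ g$ lifts to a map $g_e:A\to\mathbb R$. Let $V$ consist of the vertices, together with a minimizer and a maximizer of each $g_e$.

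Let $J$ be any open arc that misses $V\cup g(V)$, and let $e$ be the edge containing it. No lift of $c_e(J)$ to $\mathbb R$ meets $g_e(V)$. Some lift $(\alpha,\beta)$ meets the range of $g_e$. It contains neither extreme value, so it lies inside the range. Hence $V$ splits into two nonempty sets, on which $g_e\le\alpha$ and $g_e\ge\beta$ respectively.

The graph subdivided at $V$ is connected and bridgeless, so at least two of its edges run from the first set to the second. Along each, take the first point where $g_e=\beta$ and the last earlier point where $g_e=\alpha$. The map $g$ stretches the open arc between them over $J$.

These two arcs are disjoint. If $J$ misses $E_n$, they miss $E_{n-1}$, so induction gives $2^n$ arcs. For $A=\mathbb R/\mathbb Z$, use the identity in place of the maps $c_e$, and let $V$ consist of one minimizer and one maximizer of a lift of $g$. ∎

*Proof of Theorem 4.2(a) for $q=1$.* Let $g=T^{\nu(A)}|_A$. By (E1), it suffices to show $h(g)\ge\log2$. Lemmas 4.3 and 4.4 apply. Let $d\ge2$ be the maximum degree of the graph.

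For each gap, discard those of its $2^n$ arcs whose closure meets $E_n$. A point lies in the closures of at most $d$ disjoint open arcs. So at least
$$m=2^n-d(n+1)|V|$$
arcs are kept, and $m>0$ for large $n$. Let $Z$ be the union of the closures of all kept arcs, over all gaps. It is compact and misses $E_n$.

For a kept arc $I$, the compact set $\overline I\cap g^{-n}(Z)$ lies in $I$, because the endpoints of $I$ map into $E_n$. For the arcs over one gap, these finitely many compact sets are disjoint. Hence there is $\delta>0$ such that each point of $Z$ has $m$ preimages under $g^n$ that lie in $Z$ and are pairwise at least $\delta$ apart.

Pulling a point back $t$ times gives a $(t,\delta)$-separated set of size $m^t$ for $g^n$. Thus $h(g)\ge\frac1n\log m$, which tends to $\log2$. ∎

In higher dimension, two nearby preimages can lie on different sheets of the polyhedron even where the Jacobian is large. The manifold argument of [12] does not cover this situation, and Step 3 below handles it.

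*Proof of Theorem 4.2(a) for $C^1$ rules.* Let $g=T^{\nu(A)}$. We again show $h(g)\ge\log2$. Write $\operatorname{vol}$ for $q$-dimensional Hausdorff measure, $k$ for the number of $q$-simplices, and $A^\circ$ for the union of their interiors. Each such interior is open in $A$. For $x\in A^\circ$, let $\Pi(x)$ be the affine hull of its simplex, and let $\operatorname{Jac}(x)$ be the $q$-dimensional Jacobian of $g$ along $\Pi(x)$. If $g(x)\in A^\circ$, then $g$ maps a neighborhood of $x$ in $\Pi(x)$ into $\Pi(g(x))$.

*Step 1: almost every point has two preimages.* Put
$$X_0=(A\setminus A^\circ)\cup\{\operatorname{Jac}=0\},\qquad Z=A^\circ\setminus\bigcup_{j\ge1}g^j(X_0).$$
By the area formula, $Z$ has full volume in $A$. Every preimage in $A$ of a point of $Z$ lies in $Z\setminus X_0$.

Suppose $y\in Z$ has only one preimage $x$ in $A$, with $x\in\operatorname{int}\sigma$ and $y\in\operatorname{int}\tau$. Then $g|_A$ is a local homeomorphism at $x$. By excision,
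$$g^*:H^q(A,A\setminus\{y\};\mathbb Z)\to H^q(A,A\setminus\{x\};\mathbb Z)$$
is an isomorphism. This gives $g^*[\tau^*]=\pm[\sigma^*]\ne0$, contrary to Lemma 4.3. Since $g(A)=A$, we can therefore select two preimages in $Z$ for each point of $Z$.

*Step 2: few steps have small Jacobian.* Fix $\beta\in(0,\frac12)$. Put $M=\max\{1,\sup\operatorname{Jac}\}$ and $\alpha=(2M)^{-1/\beta}$. Call $x\in A^\circ$ *weak* if $\operatorname{Jac}(x)<\alpha$.

Let $W_n$ be the set of $x$ such that $x,\dots,g^n(x)\in A^\circ$ and at least $\beta n$ of $x,\dots,g^{n-1}(x)$ are weak. On $W_n$, the Jacobian of $g^n$ is at most $\alpha^{\beta n}M^n=2^{-n}$. So $\operatorname{vol}g^n(W_n)<\operatorname{vol}A$, and we can pick $y\in Z\setminus g^n(W_n)$. The selected preimages give $2^n$ orbit segments $x_0,\dots,x_n=y$. Each has fewer than $\beta n$ weak times $i<n$.

*Step 3: nearby points on one plane stay on one plane.* We claim that some $\delta>0$ has the following property. Suppose $x,x'\in A^\circ$ are not weak, have images in $A^\circ$, and satisfy $\Pi(x)=\Pi(x')$ and $\|x-x'\|\le\delta$. Then $\Pi(g(x))=\Pi(g(x'))$, and $g(x)=g(x')$ only if $x=x'$.

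Indeed, the least singular value of $Dg(x)$ along $\Pi(x)$ is at least $\alpha/\sup\|Dg\|^{q-1}$. Since $Dg$ is uniformly continuous on the convex set $K$, the second assertion holds for small $\delta$. For the same reason, the directions of $\Pi(g(x))$ and $\Pi(g(x'))$ are uniformly close for small $\delta$. These planes also contain the nearby points $g(x)$ and $g(x')$. There are only finitely many planes, so they coincide.

*Step 4: counting.* Take a maximal $(n,\delta/2)$-separated set for $g$. Label each of the $2^n$ segments by:

- a point of this set whose orbit stays within $\delta/2$ of the segment at times $0,\dots,n-1$;
- its set of weak times;
- for each weak time $i$, which of the two selected preimages of $x_{i+1}$ is $x_i$;
- the plane $\Pi(x_0)$, and the plane $\Pi(x_{i+1})$ for each weak time $i$.

Suppose two segments have the same label. Forward induction with Step 3 shows that they lie on the same plane at every time. Backward induction from $y$ then shows that they are equal, using the label at weak times and Step 3 at the other times. Hence
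$$2^n\le s_n(\delta/2)\,e^{nH(\beta)}\,k\,(2k)^{\beta n},\qquad H(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta).$$
So $h(g)\ge\log2-H(\beta)-\beta\log(2k)$. Let $\beta\to0$. ∎

Lemma 4.3, Theorem 4.2 and (E2) give the following classification. A one-point target is learned by a constant rule.

**Corollary 4.5.** *Let $A$ be the FONE set of a quadratic game on a box. Some rule stably learns $A$ if and only if $A$ is connected. Suppose that it is. Then a $C^1$ rule of zero entropy does so if and only if $A$ is not essential. A continuous rule of zero entropy does so if and only if $A$ is not a one-dimensional bridgeless graph.*

**Remark 4.6 (The factor $1/\nu$ is sharp for graphs).** Let $\Delta_1,\dots,\Delta_\nu\subset K$ be filled triangles that meet only in a common vertex, and let $A$ be the union of their boundaries. Retract $K$ onto the contractible polyhedron $\bigcup_i\Delta_i$. Then, fixing the common vertex, map $\Delta_i$ affinely onto $\Delta_{i+1}$ for $i<\nu$. Map $\Delta_\nu$ affinely onto $\Delta_1$ and fold it onto $\partial\Delta_1$ as in Proposition 5.1 below. This rule stably learns $A$. Its $\nu$-th iterate is a factor of the tent map on each circle, so its entropy is $(\log2)/\nu$.

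**Remark 4.7 (Scope).** The theorem concerns time-invariant deterministic rules and the attractor in their full state space. A time-varying rule can fold once and then stop. A rule with hidden memory can have an arc of fixed points as its attractor, with the arc projecting onto a circle of equilibria. Also, positive entropy does not imply that Lebesgue-typical trajectories are chaotic.

## 5 Entropy Barrier for Local (First-order) Nash

The exact FONE sets constructed in [1] all contain an isolated point. By Lemma 4.3, no rule stably learns them, chaotic or not. The entropy barrier therefore needs a different game.

> In some quadratic zero-sum games the FONE set can be made the global attractor, but every continuous rule that does so is chaotic on the equilibria themselves. The least possible entropy in our example is one bit per round.

### 5.1 Warm-up: Folding a Circle of Equilibria

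**Proposition 5.1.** *Let $\mathcal C\subset K$ be a polygonal circle. Some rule of entropy $\log 2$ stably learns $\mathcal C$ and has chain recurrent set $\mathcal C$. Every rule with either of these two properties has entropy at least $\log2$.*

*Proof.* Let $\gamma:[0,1]\to\mathcal C$ go once around the circle, and let $\tau(t)=1-|2t-1|$ be the tent map. Since $\tau(0)=\tau(1)$, the function $\gamma(t)\mapsto\tau(t)$ is well defined on $\mathcal C$. Extend it continuously to $\ell:K\to[0,1]$ and set $T=\gamma\circ\ell$. Then $T(K)=T(\mathcal C)=\mathcal C$ and $T\circ\gamma=\gamma\circ\tau$. By (E1) and (E2), $h(T)\le\log2$. Periodic points are dense in $\mathcal C$, so the chain recurrent set is $\mathcal C$.

Theorem 4.2(a) gives the lower bound for rules that stably learn $\mathcal C$. Now suppose only that the chain recurrent set is $\mathcal C$. We use standard facts on chain recurrence [22]. The set $\mathcal C$ is mapped onto itself, so it lies in the global attractor. It is chain transitive because it is connected. Any point of the global attractor has a two-sided orbit whose limit sets lie in $\mathcal C$, so that point is chain recurrent. Hence the global attractor is $\mathcal C$. ∎

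This applies to the bimatrix game of [3], where it gives a continuous map whose chain recurrent set is the Nash set. The Conley index argument in [3, Remark 3] does not exclude this map, because the map induces zero on the first homology of the circle. The theorem of [3] for semiflows and the theorem of [2] are unaffected.

### 5.2 A Quadratic Zero-sum Game with an Entropy Barrier

Player 1 chooses $(x,r,w)\in[0,1]^2\times[0,1]^2\times[0,1]$. Player 2 chooses $(y,s)\in[0,1]^2\times[0,1]$. Put $a_1(x)=x_1+x_2-1$ and $a_2(x)=x_1-x_2$. The game $G_\circ$ has payoffs $u_1=-f$ and $u_2=f$, where
$$f=sx_1+\sum_{j=1}^2\Big[(y_j-r_j)\,a_j(x)-sy_j+\tfrac12(r_j^2-y_j^2)\Big]+4s^2+8w^2+4w(x_1+x_2-4s).$$
When $x$ is in the interior of the square, player 2 wants to raise $s$. This raises $w$, which drives $x$ to the origin, where player 2 wants to lower $s$ again. So no interior point is stationary.

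**Theorem 5.2.** *The FONE set of $G_\circ$ is the quadrilateral*
$$\mathcal C=\{x\in\partial[0,1]^2,\ \ r_j=y_j=a_j(x)_+\ (j=1,2),\ \ w=s=0\}.$$
*The minimum entropy of a continuous rule that stably learns it is $\log 2$. The minimum is also attained by a $C^\infty$ rule.*

*Proof.* The sign rule in the coordinates $r_j$, $y_j$ and $w$ is equivalent to
$$r_j=(a_j)_+,\qquad y_j=(a_j-s)_+,\qquad w=\big(s-\tfrac14(x_1+x_2)\big)_+.$$
Assume these identities, and put $e_j=y_j-r_j\in[-s,0]$. The remaining derivatives are
$$\partial_{x_1}f=s+e_1+e_2+4w,\qquad \partial_{x_2}f=e_1-e_2+4w,$$
$$\partial_sf=d(x)-e_1-e_2+8s-16w,$$
where
$$d(x)=x_1-(a_1)_+-(a_2)_+=\min\{x_1,\,1-x_2,\,x_2,\,1-x_1\}\ge0.$$

Suppose a FONE has $s>0$. If $s<1$, then $\partial_sf=0$ gives $w\ge s/2$. If $s=1$, the formula for $w$ gives the same inequality. Thus $\partial_{x_i}f\ge4w-s>0$ for $i=1,2$. Player 1 minimizes $f$, so $x=0$. But then $r=y=0$ and $w=s$, so $\partial_sf=-8s<0$. This violates the sign rule for player 2.

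Hence $s=0$, and so $w=0$ and $y=r$. Both $x$-derivatives vanish. The only remaining condition is $\partial_sf=d(x)\le0$, which says $x\in\partial[0,1]^2$. Each $(a_j)_+$ is affine on each side of the square, so $\mathcal C$ is a quadrilateral. The entropy statements follow from Theorem 4.2(a) and (b). ∎

An optimal rule can be written in one line. Let $\gamma(t)$ be the equilibrium whose $x$-coordinate lies a fraction $t$ of the way around the square from the origin. Then
$$T(x,r,w,y,s)=\gamma\Big(\frac{x_1+x_2}{2}\Big)$$
is the rule of Proposition 5.1. It reaches an exact equilibrium in one step, and then follows the tent map.

The games in the main construction of [1] have one concave player. That is not possible here.

**Proposition 5.3 (Both players must be non-concave).** *In a quadratic zero-sum game on a box, suppose one player's payoff is concave in that player's strategy. If the FONE set is connected, then its integral cohomology vanishes in positive degrees. In particular, it is not essential.*

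The proof is in Appendix A.2.

### 5.3 Entropy Barriers in Every Degree

**Theorem 5.4.** *For $q\ge1$, let $G_\circ^q$ be the quadratic zero-sum game whose payoff is the sum of $q$ copies of $G_\circ$ in disjoint variables. Its FONE set is the torus $\mathcal C^q$. The minimum entropy of a $C^1$ rule that stably learns it is $\log2$. For $q\ge2$, the minimum over Lipschitz rules is $0$.*

*Proof.* The sign rule decouples across the copies. A torus is essential with $\nu=1$. Apply Theorem 4.2(a), (b) and (d). ∎

Running an optimal rule separately on each copy costs $q\log2$, but a coupled smooth rule needs only $\log 2$.

### 5.4 Robust Approximate Barrier

**Theorem 5.5.** *There is a constant $c$, depending only on $\eta$, with the following property. Let $L\ge1$, let $n\ge5$ be an integer, and let $0<\varepsilon\le(cL)^{-2(n+2)^2}$. Let $\widetilde G$ be a game on the same box whose own-gradients are continuous and uniformly within $\varepsilon/\eta$ of those of $G_\circ$. Then $\mathcal C\subseteq\operatorname{AFONE}_\varepsilon(\widetilde G)$. If an $L$-Lipschitz rule $T$ stably learns a compact set $B$ with $\mathcal C\subseteq B\subseteq\operatorname{AFONE}_\varepsilon(\widetilde G)$, then*
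$$h(T)\ge\tfrac1n\log(2^n-4n-4).$$

The proof is in Appendix A.3. The bound tends to $\log2$ as $n\to\infty$, and equals $\frac35\log2$ at $n=5$. Since nearby coefficients give nearby gradients, we obtain the following.

**Corollary 5.6.** *Fix $L\ge1$ and $h_0<\log2$. For every sufficiently small $\varepsilon>0$, there is a nonempty open set of quadratic zero-sum games in which no $L$-Lipschitz rule of entropy at most $h_0$ stably learns $\operatorname{AFONE}_\varepsilon$. In these games, any zero-entropy rule that stably learns $\operatorname{AFONE}_\varepsilon$ has Lipschitz constant at least $\varepsilon^{-1/98}/c$.*

We have not optimized the exponent. Some dependence on $L$ is necessary in Theorem 5.5. For $\widetilde G=G_\circ$, one can take $B$ to be a thin connected polyhedral neighborhood of $\mathcal C$, and Theorem 4.2(d) then gives a Lipschitz rule of zero entropy.

## 6 Conclusion

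For time-invariant memoryless rules, removing stationarity from the theorem of [1] turns an impossibility into an entropy bound. In quadratic games on boxes, connectedness decides whether the FONE set can be the global attractor. Top-degree cohomology and the regularity of the rule decide whether this requires chaos. The cost never exceeds $\log2$, and an eight-variable zero-sum game attains it. We have not determined the exact infimum for every essential polyhedron with $\nu>1$.

## A Proofs and Details

### A.1 The Constructions in Theorem 4.2

Write $B_t$ for the closed ball of radius $t$ about $0$ in $\mathbb R^q$, and let $Q=(-3,3)^q$.

**Lemma A.1.** *For each $q$-simplex $\sigma$ of $A$, there are a $C^\infty$ map $\Gamma:\mathbb R^q\to A$ and a number $R\ge3$ such that $\Gamma(B_R)=A$, $\Gamma^{-1}(\operatorname{int}\sigma)=Q$, and $\Gamma|_Q$ is a diffeomorphism onto $\operatorname{int}\sigma$.*

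*Proof.* For a simplex $\tau=[p_0,\dots,p_d]$ with $d\le q$, define
$$S_\tau(t)=p_0+\sum_{j=1}^dt_1\cdots t_j\,(p_j-p_{j-1}),\qquad t\in[0,1]^q.$$
This maps the cube onto $\tau$, and each vertex is the image of a corner. If $d=q$, it is a diffeomorphism on interiors and maps boundary to boundary.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-3]$ and $1$ on $[3,\infty)$, with positive derivative in between. Apply it coordinatewise, and start with $\Gamma=S_\sigma\circ\chi$. Each vertex in the image of $\Gamma$ is its constant value on some open ball.

Let $\psi:\mathbb R^q\to[0,1]^q$ be $\chi$ times a compactly supported cutoff equal to $1$ on $[-4,4]^q$. Suppose $\Gamma\equiv p_0$ on a ball, and $\tau\ne\sigma$ is a maximal simplex with first vertex $p_0$. Inside a smaller ball, replace $\Gamma$ by a rescaled copy of $S_\tau\circ\psi$. The new map is smooth and also covers $\tau$. Each vertex in its image is still its constant value on some ball. The change occurs outside $Q$, and the new values avoid $\operatorname{int}\sigma$.

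Since $A$ is connected, finitely many such steps cover $A$. Take $R$ large. ∎

Put $o=\Gamma(0)$ and $D=\Gamma(B_1)$. Note that $\Gamma^{-1}(\Gamma(B_t))=B_t$ for $t<3$.

We also use the following extension property. Suppose a function on $A$ is smooth (or Lipschitz) on $\operatorname{int}\sigma$ and constant outside a compact subset of $\operatorname{int}\sigma$. Then it has a smooth (or Lipschitz) extension to $\mathbb R^N$. To obtain one, subtract the constant, compose with the orthogonal projection onto the plane of $\sigma$, and cut off in the normal direction.

*Proof of (b).* Choose a smooth $\varphi:[0,\infty)\to[0,R]$ that equals the identity near $0$, increases to $\varphi(\frac12)=R$, then decreases, and vanishes on $[1,\infty)$. For unit vectors $\omega$ and $0\le t\le1$, set $F(\Gamma(t\omega))=\varphi(t)\omega$. Set $F=0$ on $A\setminus D$, extend $F$ smoothly, and let $T=\Gamma\circ F$. Then $T(K)\subseteq A$ and $T(D)=A$, so $T$ stably learns $A$.

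The set $A\setminus D$ maps to the fixed point $o$. So every recurrent point lies in the compact set $Y$ of points whose forward orbit stays in $D$. Through $(t,\omega)\mapsto\Gamma(t\omega)$, the map $T|_Y$ is a factor of a subsystem of $\min\{\varphi,1\}\times\mathrm{id}$ on $[0,1]\times S^{q-1}$. By (E1) and (E2), $h(T)\le\log2$. ∎

*Proof of (c).* Choose $\sigma$ with $[\sigma^*]=0$. We first find a continuous map $u:A\setminus\{o\}\to S^{q-1}$ with
$$u(\Gamma(v))=v/\|v\|\qquad\text{for }0<\|v\|\le\tfrac94.$$
If $q=1$, then $\sigma$ is a bridge. Take $u=\pm1$ on the two components of $A\setminus\{o\}$.

If $q\ge2$, write $\sigma^*$ as the coboundary of an integer cochain $b$. Send the $(q-2)$-skeleton to a base point, and wrap each $(q-1)$-simplex $\tau$ around $S^{q-1}$ with degree $b(\tau)$. This map has degree $0$ on the boundary of each $q$-simplex other than $\sigma$, so it extends over those simplices. It has degree $1$ on $\partial\sigma$, and we extend it radially over $\sigma\setminus\{o\}$.

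The sphere $\Gamma(\partial B_{5/2})$ generates $H_{q-1}(\sigma\setminus\{o\})$. After a reflection of the target, $u\circ\Gamma$ therefore has degree $1$ on $\partial B_{5/2}$, and is homotopic there to $v/\|v\|$. Use this homotopy on the shell $\frac94\le\|v\|\le\frac52$, and use $v/\|v\|$ inside it.

Let $\lambda=2R+1$. Define a continuous $F_0:A\to\mathbb R^q$ by $F_0(\Gamma(v))=\lambda v$ for $\|v\|\le\frac94$, and $F_0=\frac94\lambda u$ elsewhere. Polynomial approximation and a cutoff give a smooth $F$ on $\mathbb R^N$ that equals $F_0$ on $\Gamma(B_2)$ and is within $1$ of $F_0$ on $A$. In particular, $\|F\|\ge2R$ on $A\setminus D$.

Choose a smooth $\rho$ with $\rho(t)=t$ on $[0,R]$, $\rho\ge2$ on $[R,\infty)$, and $\rho=2$ on $[2R,\infty)$. Define the smooth rule
$$T=\Gamma\Big(\rho(\|F\|)\,\frac{F}{\|F\|}\Big),$$
read as $o$ where $F=0$. Again $T(K)=T(D)=A$. The rule maps $A\setminus D$ into $\Gamma(\partial B_2)$ and fixes that sphere pointwise. It also fixes $o$. Every other point of $D$ has its coordinate multiplied by $\lambda$ at each step until it leaves $D$. ∎

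*Proof of (d).* Fix $e\in S^{q-1}$. Let $\pi_e$ be the orthogonal projection onto $e^\perp$, and let $\exp_e$ be the exponential map of the sphere. Take a smooth $\zeta$ equal to $\pi$ on $[0,1]$ and $0$ on $[2,\infty)$, and put $u_t(\omega)=\exp_e(\zeta(t)\pi_e\omega)$. Since $q\ge2$, the map $u_t:S^{q-1}\to S^{q-1}$ is onto for $t\le1$. It is constant for $t\ge2$.

Let $\rho$ be smooth and nondecreasing, with $\rho(t)=Rt$ on $[0,1]$, and constant on $[2,\infty)$. Set $F(\Gamma(t\omega))=\rho(t)u_t(\omega)$ for $t\le2$, and $F=\rho(2)e$ on the rest of $A$. Extend $F$ to a Lipschitz map and let $T=\Gamma\circ F$. Then $T(K)=T(D)=A$.

The point $o$ is fixed. Every other point of $D$ has its radius multiplied by $R$ until it leaves $D$. The set $A\setminus D$ maps into $A\setminus\Gamma(B_2)$, and $T$ is constant on the latter set. So every trajectory reaches a fixed point. ∎

### A.2 Proof of Proposition 5.3

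Let $x\in X$ minimize and $y\in Y$ maximize a quadratic $f$ that is concave in $y$. Let $A$ be the FONE set. Its intersection with the relative interior of a face of $X\times Y$ is convex, and there $\nabla f$ is orthogonal to the face. So $f$ takes finitely many values on $A$. Since $A$ is connected, $f$ is constant on $A$.

Put $\Phi(x)=\max_yf(x,y)$. For large $\lambda$, the function $f(x',y)+\lambda\|x'-x\|^2$ is strongly convex in $x'$ and concave in $y$. Its saddle points form a nonempty convex set, and all have first coordinate
$$P(x)=\arg\min_{x'\in X}\big(\Phi(x')+\lambda\|x'-x\|^2\big).$$
The map $P$ is continuous. The pair $(x,y)$ is one of these saddle points exactly when $(x,y)\in A$. Hence the projection $X^*$ of $A$ to $X$ is the fixed point set of $P$, and the fibers of $A\to X^*$ are convex.

The function $\Phi$ is constant on $X^*$, and $X^*$ contains its minimizers. So $\Phi-\min\Phi$ vanishes exactly on $X^*$, and it strictly decreases under $P$ elsewhere. By [1, Corollary 4.4], a pointwise-fixed set with such a Lyapunov function on a compact contractible space has no positive-degree Čech cohomology over any field. Since $X^*$ is a compact polyhedron, the same holds over $\mathbb Z$. By the Vietoris–Begle theorem [23], a continuous surjection of compact metric spaces with acyclic fibers induces isomorphisms in Čech cohomology. This gives the claim for $A$. ∎

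### A.3 Proof of Theorem 5.5

*Step 1: the target is close to $\mathcal C$.* Projection is nonexpansive, so the residuals of $\widetilde G$ and $G_\circ$ differ by at most $\varepsilon$. Hence
$$\mathcal C\subseteq\operatorname{AFONE}_\varepsilon(\widetilde G)\subseteq\operatorname{AFONE}_{2\varepsilon}(G_\circ).$$
The sup-norm of the projected displacement of $G_\circ$ is piecewise linear, is at most $\mathcal R^{G_\circ}$, and vanishes exactly on $\mathcal C$. Triangulate $K$ so that this function is affine on each simplex. At any point, the barycentric weight on vertices outside $\mathcal C$ is at most a constant times the function's value, and the remaining vertices span a face in $\mathcal C$. Thus $\operatorname{dist}(z,\mathcal C)\le\kappa\,\mathcal R^{G_\circ}(z)$ for some $\kappa\ge1$. So $B$ lies within $\delta=2\kappa\varepsilon$ of $\mathcal C$.

*Step 2: a model map on the circle.* Let $\gamma:\mathbb R/\mathbb Z\to\mathcal C$ be bi-Lipschitz. Extend $\gamma^{-1}$ to a Lipschitz map $\theta$ from a fixed neighborhood of $\mathcal C$ to $\mathbb R/\mathbb Z$. Let $c_0\ge1$ bound the Lipschitz constants of $\gamma$ and $\theta$, and put $\Lambda=4c_0^3L$. For large $c$, the set $B$ lies in that neighborhood and
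$$\delta\le\Lambda^{-2(n+2)^2}.$$

The circle map $g_0=\theta T\gamma$ is $c_0^2L$-Lipschitz. Comparing $z\in B$ with a nearest point of $\mathcal C$ gives
$$\operatorname{dist}(\theta Tz,\,g_0\theta z)\le2c_0^3L\delta=\tfrac12\Lambda\delta\le\tfrac14.$$
So $\theta T$ and $g_0\theta$ are homotopic on $B$, and $\theta T^k\gamma$ is homotopic to $g_0^k$ for every $k$. For large $k$, the map $\theta T^k$ is defined on all of $K$ and is therefore null-homotopic. Hence $g_0$ has degree $0$.

Since $T(B)\supseteq\mathcal C$, the range of a lift of $g_0$ has length at least $1-\Lambda\delta$. If this length is less than $1$, dilate the lift about the midpoint of its range until the length is $1$. This moves values by at most $\frac12\Lambda\delta$ and at most doubles the Lipschitz constant. We obtain a $\Lambda$-Lipschitz surjection $g$ of degree $0$ with $\operatorname{dist}(\theta Tz,g\theta z)\le\Lambda\delta$ on $B$. Summing the errors over $n$ steps gives
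$$\operatorname{dist}(\theta T^nz,\,g^n\theta z)\le2\Lambda^n\delta\qquad(z\in B).\tag{1}$$

*Step 3: choosing a scale.* Apply Lemma 4.4 to $g$. The set $E_n$ has at most $2n+2$ points, so there are at most $2n+2$ gaps. Put $\mu=\Lambda^{-(n+1)}$. For some $j\in\{1,\dots,2n+3\}$, no gap has length in $(\mu^{j+1},\mu^j]$. Put $\rho=\mu^{j+1}$.

Every gap has length at most $\rho$, or is *long*, with length greater than $\Lambda^{n+1}\rho$. The largest gap has length at least $1/(2n+2)>\rho$, so it is long. Since $\rho\ge\Lambda^{-(n+1)(2n+4)}$, the error in (1) is at most $2\Lambda^{-n-4}\rho<\rho/2$.

Each of the $2^n$ arcs stretched over a long gap $J$ has length greater than $\Lambda\rho\ge4\rho$. So a closed arc of radius $\rho$ meets the closures of at most two of them. Keep those whose closure is more than $\rho$ away from $E_n$. At least $m=2^n-4n-4$ arcs are kept, and each lies in a long gap.

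Inside each kept arc $I$ over $J$, choose a closed arc $I'$ that $g^n$ maps, endpoints to endpoints, onto $J$ with length $\rho/2$ removed from each end.

*Step 4: realizing itineraries.* Say that a path in $B$ *crosses* a closed arc if its image under $\theta$ stays in the arc and joins its endpoints. Suppose a path crosses $I'$, where $I$ is a kept arc over $J$. By (1), its image under $\theta T^n$ stays in $J$, and runs from within $\rho$ of one end to within $\rho$ of the other. Hence, for every kept arc $I_*\subset J$, the image of the path under $T^n$ has a subpath that crosses $I_*'$.

Fix a long gap $J_t$. For $i=t-1,\dots,0$, choose a kept arc $I_i$ over $J_{i+1}$, and let $J_i$ be the gap containing $I_i$. There are at least $m^t$ such sequences. For each, start with the path $\gamma(I_0')\subset B$ and pass to subpaths repeatedly. This gives a point $z$ with $\theta T^{ni}z\in I_i'$ for all $0\le i<t$.

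At the last index where two sequences differ, they use distinct kept arcs over the same gap, so the corresponding closed arcs are disjoint. There are finitely many such arcs and $\theta$ is Lipschitz. Hence the two orbits are separated by a distance independent of $t$. Therefore $h(T^n)\ge\log m$, and (E1) completes the proof. ∎
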